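# Exact Euclidean Symmetry Changes the Scaling Law of Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention head over points in $\mathbb R^D$ can respect rigid motions exactly, or it can break rotation symmetry, as rotary encodings do. We determine what exactness costs under the softmax loss when the target depends only on distance. Suppose the target attention decays like $e^{-r^\beta}$ and its logit has a cusp at $r=0$. Up to constants, the best symmetric head of dimension $k$ is then only as good as an unrestricted head of dimension $\big(\sum_{j\le k^{1/D}}j^{-1/\beta}\big)^D$. For $\beta>1$ symmetry lowers the scaling exponent, for $\beta=1$ it costs exponentially many dimensions, and for $\beta<1$ no dimension suffices. For $\mathrm{softmax}(-|x-y|)$ in $\mathbb R^3$, the best KL is of order $k^{-5/3}$ without symmetry and $(\log k)^{-5}$ with it. With no smoothness assumption, we express the symmetric loss exactly as an entropy gap in a moment problem, identify the price that remains at unlimited capacity, and compress every symmetric head into a rotary one. The separations extend to random point clouds, to tokens with orientations, and to peaked attention on the sphere.

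## 1. Introduction

Attention over atoms, residues or road users should not depend on the choice of coordinates. Some architectures guarantee this. Others use sines and cosines of the coordinates, which respect translations but not rotations. It is natural to assume that the guarantee costs at most a somewhat larger head.

Chlon and Chlon (2026) computed this cost for compact groups when the logits are fitted by squared error. Their symmetric head loses at most the signal in one partly used block of tied eigenvalues, and enlarging the head to complete the block removes the price. Their softmax experiments did not follow this rule: with peaked attention, broken heads won even at a completed block. They left that regime as an empirical question, asked whether the price matters at scale, and named atoms and point clouds as places to look.

We solve the softmax problem for distance-based attention over points in space. The price turns out to be much larger than a block. It changes the rate at which the loss falls with head dimension, and it can stop the loss from falling to zero.

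The reason is that an invariant logit of finite rank must be a polynomial in the squared distance. A polynomial that resolves fine detail near the query grows quickly far from it, where the target still places some attention. The tail of the target therefore limits the resolution of a symmetric head. A broken head can use periodic features and has no such limit.

**Contributions.**

- **An exact loss** (Section 3): the loss of the best symmetric head equals the entropy that can be added to the target while keeping a specified number of its moments.
- **A sharp scaling law** (Section 4): we prove matching upper and lower bounds for symmetric and for unrestricted heads. This is the main result, and Table 1 gives examples.
- **Arbitrary profiles** (Section 5): every symmetric head can be compressed into a rotary head, and the price at unlimited capacity has an exact formula.
- **Other token sets** (Section 6): we treat Poisson clouds, poses, and the sphere used by Chlon and Chlon.

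**Table 1.** Orders of the best KL at head dimension $k$ for $\mathrm{softmax}(-|x-y|^\alpha)$ in $\mathbb R^3$.

| $\alpha$ | Best head | Best symmetric head | Symmetric dimension needed to match the best head |
|---|---|---|---|
| $3$ | $k^{-3}$ | $k^{-2}$ | $\Theta(k^{3/2})$ |
| $3/2$ | $k^{-2}$ | $k^{-2/3}$ | $\Theta(k^{3})$ |
| $1$ | $k^{-5/3}$ | $(\log k)^{-5}$ | $\exp\Theta(k^{1/3})$ |
| $1/2$ | $k^{-4/3}$ | $1$ | none suffices, for large $k$ |

## 2. The idea: frequencies and tails

**Squared error hides the effect.** In the setting of Chlon and Chlon, a symmetric head of dimension $2k$ always comes within a factor two of the best excess error at dimension $k$. If the best head uses at least half of the cut block, complete the block. Otherwise drop it, which adds less error than that block already contributes. So in that setting symmetry cannot change a power law.

**Blocks that no budget affords.** Under rigid motions, the plane waves $e^{i\xi\cdot z}$ with a given $|\xi|>0$ form one infinite-dimensional block. A broken head can use a few of these waves. A symmetric head can use none. It has only the derivatives at $\xi=0$, which are polynomials, and it must imitate higher frequencies with them.

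**Tails decide the resolution.** Against a weight $e^{-|z|^\beta}$, polynomials of degree $n$ can imitate frequencies up to a constant multiple of the Carleman sum

$$N(n)=\sum_{j=1}^n j^{-1/\beta}\asymp\begin{cases}n^{1-1/\beta},&\beta>1,\\ \log(n+1),&\beta=1,\\ 1,&\beta<1.\end{cases}$$

Degree $n$ costs about $n^D$ dimensions.

**Softmax lets a broken head reuse features.** Errors in the logits of distant keys cost little, provided those logits stay low. A broken head can therefore repeat the target periodically and push down the unwanted copies with one polynomial term. With $n^D$ dimensions it reaches frequency $n$. The price of symmetry is the gap between $n$ and $N(n)$.

## 3. The exact loss of a symmetric head

### 3.1 Construction

Let $D\ge2$, let $G=SE(D)$ be the group of proper rigid motions, and let $B_r$ be the ball of radius $r$ about the origin. A *profile with tail exponent* $\beta>0$ is a radial probability density $p=e^{-V}$ on $\mathbb R^D$ such that

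$$c_0|z|^\beta-C_0\le V(z)\le C_0(1+|z|^\beta)\tag{1}$$

for some $c_0,C_0>0$. The target attention of query $x$ on key $y$ is $p(y-x)$. Constants $c,C>0$ may change from line to line. They depend only on $D$, the profile and any parameters declared fixed, and $\asymp$ means equality up to such constants.

A *head of dimension* $k$ is a pair of measurable maps $\phi_Q,\phi_K:\mathbb R^D\to\mathbb R^k$ for which

$$q_x(y)=\frac{\exp(\phi_Q(x)^\top\phi_K(y))}{\int\exp(\phi_Q(x)^\top\phi_K(y'))\,dy'}$$

is defined for every $x$. The per-token computation is unrestricted. The head is *symmetric* if $q_{gx}(gy)=q_x(y)$ for all $g\in G$, all $x$ and almost all $y$. Its loss is

$$\sup_x\ \mathrm{KL}\big(p(\cdot-x)\,\|\,q_x\big).$$

Let $L_k$ be the infimum of the loss over heads of dimension $k$, let $L_k^G$ be the infimum over symmetric ones, and let $\delta_G(k)=L_k^G-L_k$. All our proofs are unchanged if the supremum is replaced by the average over $x\in B_{1/2}$.

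**The loss as a logit error.** For a logit $f(y-x)$, put $u=f+V$ and $\Phi(t)=e^t-1-t$. Its loss is

$$L(f)=\log\mathbb E_pe^u-\mathbb E_pu\le\mathbb E_p\Phi(u),\tag{2}$$

with equality when $\int e^f=1$. The same relation holds query by query for any head. With $\psi(t)=\min(t^2,|t|)$, we have

$$\tfrac13\psi(t)\le\Phi(t)\le\tfrac12t^2e^{\max(t,0)}.\tag{3}$$

**Budgets.** Define

$$K_n=\binom{n+D}{D}+\binom{n+D-1}{D},\qquad n_k=\max\{n:K_n\le k+1\},\qquad N_k=N(n_k).$$

We always take $k\ge D+1$, so that $1\le n_k\asymp k^{1/D}$.

### 3.2 The theorem

**Lemma 3.1 (Symmetric heads are polynomials).** *The attention densities of symmetric heads of dimension $k$ are exactly the probability densities $q_x(y)=\exp P(|y-x|^2)$ with $P$ a polynomial of degree at most $n_k$. If $\deg P=n$, the translates of $P(|z|^2)$ span a space of dimension $K_n$.*

*Proof.* Let $f=\log q_0$. Each translate $f(\cdot-x)=\log q_x$ lies in the span of the key features and the constant function. So the translates span a space $E$ of dimension at most $k+1$, modulo null sets.

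Translation is continuous for local convergence in measure, which induces the usual topology on the finite-dimensional space $E$. Translations therefore act on $E$ as $\exp(\sum_ix_iA_i)$, with commuting matrices $A_i$. Since $f$ is rotation-invariant, rotations also act on $E$. They permute the finitely many joint eigenvalues of $(A_1,\dots,A_D)$ in $\mathbb C^D$. The connected group $SO(D)$ must fix each of these, and it fixes only $0$. Hence the $A_i$ are nilpotent.

For a basis $(f_i)$ of $E$, it follows that $f(y+x)=\sum_ia_i(x)f_i(y)$ for every $x$ and almost every $y$, with polynomials $a_i$. By Fubini, $f$ agrees almost everywhere with a polynomial. Rotation invariance makes this polynomial $P(|z|^2)$. Let $n=\deg P$.

The space $E$ is spanned by the derivatives of $f$. The powers of the Laplacian applied to $f$ span $1,|z|^2,\dots,|z|^{2n}$. Every constant-coefficient differential operator is a sum of terms $H(\partial)\Delta^a$ with $H$ harmonic and homogeneous. For such $H$ of degree $l$, Hobson's identity reads

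$$H(\partial)\,F(|z|^2)=2^lF^{(l)}(|z|^2)\,H(z).$$

So $E$ is spanned by the functions $|z|^{2i}H(z)$ with $i+l\le n$. The dimensions $d_l$ of the harmonic spaces have generating function $(1+t)/(1-t)^{D-1}$, which gives $\dim E=\sum_{l\le n}(n-l+1)d_l=K_n$. Thus $n\le n_k$.

Conversely, expand $P(|y-x|^2)$ as a function of $y$ in a basis of $E$ that contains the constant. The softmax ignores the constant term, which leaves $K_n-1$ features. ∎

Write $h(\tilde p)=-\int\tilde p\log\tilde p$. For $1\le n\le\infty$, let $h_n$ be the supremum of $h(\tilde p)$ over probability densities with $\mathbb E_{\tilde p}|z|^{2j}=\mathbb E_p|z|^{2j}$ for all integers $1\le j\le n$.

**Theorem 3.2 (Exact symmetric loss).** *For every profile, a best symmetric head exists, and*

$$L_k^G=h_{n_k}-h(p).$$

*Proof.* Put $n=n_k$. Let $e^f$ be a density from Lemma 3.1, and let $\tilde p$ match the $n$ moments of $p$. Gibbs' inequality gives

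$$L(f)=-h(p)-\mathbb E_pf=-h(p)-\mathbb E_{\tilde p}f\ge h(\tilde p)-h(p).$$

For the converse, regard the supremum of the entropy as a function of the vector of $n$ moments. This function is concave, and it is less than $+\infty$ by the Gaussian entropy bound. It exceeds $-\infty$ near the moments of $p$, because adding a small polynomial in $|z|^2$ to $p$ on $B_1$ realises any small change of moments at fixed mass. It therefore has a supergradient $\vartheta$ at the moments of $p$.

Put $Q=\sum_{j=1}^n\vartheta_j|z|^{2j}$. Then $h(\tilde p)-\mathbb E_{\tilde p}Q\le h_n-\mathbb E_pQ$ for every compactly supported density $\tilde p$. Taking $\tilde p\propto e^{-Q}\mathbf 1_{B_R}$ and letting $R\to\infty$ gives $\log\int e^{-Q}\le h_n-\mathbb E_pQ$. This says that $L(-Q)\le h_n-h(p)$. ∎

In words: a symmetric head knows the target only through its first $n_k$ even moments. In $\mathbb R^3$ it gains a moment at $k=4,13,29,54,90,139,\dots$ and nothing in between.

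## 4. Symmetry changes the scaling law

### 4.1 The theorem

A rate requires a description of the target's smoothness. Fix a smooth radial cutoff $0\le\chi\le1$ that equals $1$ on $B_1$ and is supported in $B_2$. Let $\alpha>0$ not be an even integer. The profile has a *cusp of order* $\alpha$ if

$$V=b_0|z|^\alpha\chi+U+V_1,\qquad b_0\ne0,\tag{4}$$

where $U$ and $V_1$ are radial and the following hold for every multi-index $\nu$:

- $V_1$ is smooth, with $|\partial^\nu V_1|\le C_\nu(1+|z|)^\beta$;
- $U$ is supported in $B_2$ and smooth off the origin, with $|\partial^\nu U|\le C_\nu|z|^{\alpha'-|\nu|}$ for a fixed $\alpha'>\alpha$.

Every pair $(\alpha,\beta)$ occurs. The profile proportional to $e^{-|z|^\alpha}$ has $\beta=\alpha$. The case $\alpha=1$ is the spatial form of the linear distance bias of Press et al. (2022).

Call a head *rotary* if its logit is a real trigonometric polynomial in $z=y-x$ minus a positive multiple of $|z|^{2\ell}$. With $J$ frequencies, counting $\xi$ and $-\xi$ separately, it has dimension at most $J+K_\ell$. Rotary heads respect translations.

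**Theorem 4.1 (The two scaling laws).** *Let the profile have tail exponent $\beta$ and a cusp of order $\alpha$, and put $\gamma=2\alpha+D$. For all $k\ge D+1$,*

$$\boxed{\ L_k\asymp k^{-\gamma/D},\qquad L_k^G\asymp N_k^{-\gamma}\asymp\begin{cases}k^{-(1-1/\beta)\gamma/D},&\beta>1,\\(\log k)^{-\gamma},&\beta=1,\\1,&\beta<1.\end{cases}\ }$$

*Rotary heads attain the first rate. In particular $L_k^G/L_k\to\infty$, so at all large head dimensions no symmetric head is optimal.*

In words: a symmetric head of dimension $k$ performs like an unrestricted head of dimension $N_k^D$. The cusp sets the exponent $\gamma$, which the two classes share. The conversion between their dimensions depends only on the tail.

We prove the lower bounds here. Appendix A supplies one deferred lemma and constructs heads that attain both rates.

### 4.2 The resolution of a polynomial

We identify an even polynomial $f(t)$ with the radial function $f(|z|)$. Put $r_n=(2n+D+2)^{1/\beta}$. The next lemma uses only (1).

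**Lemma 4.2 (Resolution limit).** *Fix $M$. Every even polynomial $f$ of degree at most $2n$, $n\ge1$, with $\int_{B_{r_n}}|f|\,p\le M$ satisfies*

$$|f(\zeta)|\le\exp\big(CN(n)(1+|\zeta|)\big)\qquad\text{for all }\zeta\in\mathbb C.$$

*Proof.* Put $g(t)=t^{D-1}f(t)$, $d=2n+D$ and $r=r_n=(d+2)^{1/\beta}$. Then $\deg g\le d$, and (1) gives

$$\int_{-r}^r|g(t)|e^{-C_0|t|^\beta}dt\le C.$$

With $A=4e^{C_0}$ and $\operatorname{sinc}\zeta=\sin\zeta/\zeta$, define

$$X(\zeta)=\prod_{j=1}^{d+2}\operatorname{sinc}(Aj^{-1/\beta}\zeta),\qquad\tau=A\,N(d+2)\le CN(n).$$

*Step 1: the product $gX$ has bounded integral.* For real $|t|\le r$, every factor with $j\le|t|^\beta$ has modulus at most $1/A$, and the others have modulus at most $1$. So $|X(t)|\le Ae^{-C_0|t|^\beta}$, and $\int_{-r}^r|gX|\le C$.

For real $|t|\ge r$ we have $|X(t)|\le(r/(A|t|))^{d+2}$. The inequalities of Chebyshev and Nikolskii give

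$$|g(t)|\le\Big(\frac{2|t|}r\Big)^d\max_{[-r,r]}|g|,\qquad\max_{[-r,r]}|g|\le\frac{(d+1)^2}{2r}\int_{-r}^r|g|\le\frac{C(d+1)^2}{r}e^{C_0(d+2)}.$$

Hence $\int_{|t|\ge r}|gX|\le C(d+1)^22^{-d}\le C$.

*Step 2: the product grows slowly.* The function $X$ is the Fourier transform of a probability measure on $[-\tau,\tau]$. So $gX$ is the transform of a distribution supported there, and by Step 1 that distribution is a function bounded by $C$. Therefore

$$|g(\zeta)X(\zeta)|\le C\tau e^{\tau|\zeta|},\qquad|X(\zeta)|\le e^{\tau|\zeta|}.$$

*Step 3: divide by $X$.* Take means over the circle $|\zeta|=2R$, with $R\ge1$. Since $X(0)=1$, Jensen's formula shows that the mean of $\log^+(1/|X|)$ is at most the mean of $\log^+|X|$, hence at most $2\tau R$. On this circle $|f|\le|g|$. So the mean of $\log^+|f|$ is at most $\log^+(C\tau)+4\tau R$. By Poisson's inequality, $\log|f|$ is at most three times this quantity on $|\zeta|\le R$. ∎

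Whatever its degree, a polynomial of bounded loss thus grows no faster than a function of bandwidth $CN(n)$.

### 4.3 The lower bounds

A cusp cannot be fitted at low rank, even locally.

**Lemma 4.3 (Local rank bound).** *Assume (4), and put $B=B_{1/2}$. There is $c>0$ with the following property for every $K\ge1$. Let $s,u$ be measurable on $B\times B$, and suppose that the functions $s(x,\cdot)$ all lie in one space of dimension at most $K$. If*

$$|u(x,y)-s(x,y)-V(y-x)|\le cK^{-\gamma/(2D)}$$

*everywhere, then $\iint_{B\times B}\psi(u)\ge cK^{-\gamma/D}$.*

The proof is in Appendix A.2.

*Proof of the lower bounds in Theorem 4.1.* For any head, apply Lemma 4.3 with $s(x,y)=\log q_x(y)$, $u=s+V(y-x)$ and $K=k+1$. Since $p\ge c$ on $B_1$, (2) and (3) show that the average loss over $x\in B$ is at least $ck^{-\gamma/D}$.

For symmetric heads, it suffices by Lemma 3.1, (2) and (3) to prove that

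$$\int_{B_{r_n}}\psi(f+V)\,p\ge cN(n)^{-\gamma}\quad\text{for every even polynomial }f\text{ of degree at most }2n.\tag{5}$$

We may assume that the left side is at most $1$. As $|t|\le1+\psi(t)$, Lemma 4.2 applies with $M=2+\mathbb E_p|V|$. It gives $|f|\le e^{CN(n)}$ on the disc $|\zeta|\le e$.

Take $j=\lceil C'N(n)\rceil$ with $C'$ large. By Cauchy's estimate, the Taylor truncation $f_j$ of $f$ at degree $2j$ satisfies

$$|f-f_j|\le Ce^{CN(n)-2j}\le e^{-j}\le cK_j^{-\gamma/(2D)}\qquad\text{on }[-1,1].$$

The translates of $f_j$ span at most $K_j$ dimensions. Apply Lemma 4.3 with $s=f_j(y-x)$ and $u=(f+V)(y-x)$. It bounds the left side of (5) below by $cK_j^{-\gamma/D}\ge cN(n)^{-\gamma}$. ∎

## 5. Arbitrary profiles and unlimited capacity

The cusp only makes the rates explicit. Symmetric heads use their dimensions inefficiently for every profile. The results of this section assume only (1) and are proved in Appendix B.

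**Theorem 5.1 (Compression by symmetry breaking).** *For every $k\ge D+1$ and $0<\varepsilon<1/2$, some rotary head of dimension at most*

$$C\Big(N_k\log^{1/\beta}\frac1\varepsilon+\log\frac1\varepsilon\Big)^D$$

*has loss at most $L_k^G+\varepsilon$.*

For exponential tails, a broken head of dimension $C(\log k\cdot\log(1/\varepsilon))^D$ therefore comes within $\varepsilon$ of every symmetric head of dimension $k$. For $\beta<1$, dimension $C\log^{D/\beta}(1/\varepsilon)$ does so for symmetric heads of every dimension.

**Theorem 5.2 (The price at unlimited capacity).** *For every profile, $L_k\to0$ and*

$$\lim_{k\to\infty}\delta_G(k)=h_\infty-h(p).$$

*The limit is zero if $\beta\ge1$. If $\beta<1$, it is positive unless $V$ agrees almost everywhere with an entire function of $|z|^2$.*

In words: slowly decaying densities can share all their moments. A symmetric head cannot tell such densities apart, and it pays for the one of highest entropy. This applies to smooth targets too, such as the profile proportional to $\exp(-(1+|z|^2)^{1/4})$.

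## 6. Point clouds, poses and the sphere

The separation does not depend on a continuum of keys, on tokens without orientation, or on flat space. Appendix C proves the following three statements.

**Corollary 6.1 (Random point clouds).** *Let the keys form a Poisson process of fixed intensity $\lambda>0$. Take both softmaxes over these keys, and measure the expected KL. If $\beta<D$, Theorem 4.1 holds for this loss, over the same classes of heads.*

**Corollary 6.2 (Tokens with orientations).** *Let tokens be poses in $SE(D)$, with keys distributed by Haar measure and continuous feature maps. Let the target depend on positions through a profile as in Theorem 4.1, with $\beta\le1$. The best symmetric head of dimension $k$ still has loss $\asymp N_k^{-\gamma}$.*

**Corollary 6.3 (Peaked attention on the sphere).** *Let queries and keys be uniform on $S^2$, with square-integrable features, group $SO(3)$ and loss averaged over queries. Let the target be $\mathrm{softmax}(-m|x-y|^\alpha)$ with $0<\alpha\le1$. For $k\ge4$ and $m\ge k+4$,*

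$$L_k\le Ck^{-2/3},\qquad L_k^G\ge\begin{cases}c(\log k)^{-4},&\alpha=1,\\c,&\alpha<1,\end{cases}$$

*where $c$ and $C$ depend only on $\alpha$.*

For these targets, breaking wins at every $k$ between a constant and $m-4$, including those that complete a shell. Chlon and Chlon observed the same effect at $k=8$ for a different target.

## 7. Applicability, related work and limits

**Where it applies.** The bounds concern a softmax whose logits are inner products of per-token features. They allow features that depend on each token's own frame, as in the point term of invariant point attention (Jumper et al., 2021). They do not restrict a model that computes each pairwise distance and adds an arbitrary function of it to the logit.

**Does it matter at scale?** The ratio between the two losses grows without bound. In $\mathbb R^3$, doubling a symmetric head from 64 to 128 dimensions raises the number of matched moments from four to five. Our broken heads keep translation symmetry exactly, and their attention approaches a rotation-invariant target. The expensive requirement is therefore exact rotation invariance.

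**Related work.** *The cost of symmetry.* The question, the rank budget and the definition of the price come from Chlon and Chlon (2026). Chen et al. (2026) show that equivariance can cost expressivity in two-layer ReLU networks, and that a factor $|G|$ in width compensates for a finite group $G$. Ông and Bökman (2026) classify equivariant multi-head layers and cover them with $|G|$ times as many heads when $G$ is finite. Tahmasebi and Weber (2025) separate exact from approximate symmetry exponentially in the number of group elements averaged, which is a different resource. We know of no earlier result in which exact Euclidean symmetry changes the approximation rate of a head or leaves a price at every dimension.

*Geometric attention.* Ellmen et al. (2025) fit heads to the family $e^{-|z|^\alpha}$ of Table 1. They find that the Gaussian is easiest and that, unnormalised, it needs $D+2$ dimensions, which is our $K_1$. Frank et al. (2024) and Pronovost et al. (2025) build approximately invariant versions of rotary encodings (Su et al., 2024). The latter report that sinusoidal features outperform an exact matrix representation of $SE(2)$, which is consistent with our bounds.

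*Classical tools.* Finite-dimensional translation-invariant spaces consist of exponential polynomials (Anselone and Korevaar, 1964), and Lemma 3.1 is the rotation-invariant case. The duality behind Theorem 3.2 is standard (Csiszár, 1975). Novi Inverardi and Tagliani (2024) study the limit of maximum entropies for indeterminate moment problems. The threshold $\beta=1$ and the scales $n^{1-1/\beta}$ and $\log n$ are known from Bernstein's weighted approximation problem (Lubinsky, 2007; Bizeul and Klartag, 2025), and we do not claim them as new. The sinc product and the repeated-convolution cutoff come from Denjoy–Carleman theory (Hörmander, 1983). Splitting a kernel by scale follows Ewald-type summation methods. Our contribution is the comparison with unrestricted rank, with matching bounds under the softmax loss.

**Limitations.** We treat one softmax. Mixtures of heads can do better: for $\alpha\le2$, the function $e^{-|z|^\alpha}$ is a scale mixture of Gaussians, and each Gaussian is a symmetric head. Earlier layers could also supply a shared coordinate frame. The space dimension $D$ is fixed, and our constants do not locate the head dimension at which breaking first wins. On the sphere we prove a separation but not sharp rates. We do not study training.

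## Impact Statement

This work is theoretical. It may inform the choice between exact and approximate invariance in models of physical systems. We see no particular societal risk arising from it.

## A. Deferred proofs for the scaling law

Write $\hat F(\xi)=\int F(z)e^{-i\xi\cdot z}dz$. The periodisation $F^T=\sum_{v\in\mathbb Z^D}F(\cdot-Tv)$ has Fourier coefficients $T^{-D}\hat F(\xi)$ at $\xi\in(2\pi/T)\mathbb Z^D$. Keeping the frequencies $|\xi|\le\omega$ leaves at most $C(1+T\omega)^D$ terms.

### A.1 The spectrum of a cusp

Put $V_0=V-V_1$. For $\rho=2,1,\frac12,\dots$, put

$$W_\rho(z)=V_0(z)\big(\chi(z/\rho)-\chi(2z/\rho)\big).$$

These pieces sum to $V_0$ off the origin. Each is supported in $B_{2\rho}$ and has $|\partial^\nu W_\rho|\le C_\nu\rho^{\alpha-|\nu|}$. So for every $M$,

$$|\hat W_\rho(\xi)|\le C_M\rho^{\alpha+D}(1+\rho|\xi|)^{-M}.\tag{6}$$

The same decomposition of $U$, summed over $\rho$, gives $\hat U=O(|\xi|^{-\alpha'-D})$.

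Away from the origin, the transform of $|z|^\alpha$ is

$$2^{\alpha+D}\pi^{D/2}\,\frac{\Gamma((\alpha+D)/2)}{\Gamma(-\alpha/2)}\,|\xi|^{-\alpha-D}.$$

The constant is nonzero because $\alpha$ is not an even integer. The transform of $(1-\chi)|z|^\alpha$ decays rapidly, because all high derivatives of this function are integrable. Hence

$$\hat V_0(\xi)=(b_1+o(1))|\xi|^{-\alpha-D}\quad\text{as }|\xi|\to\infty,\qquad b_1\ne0.\tag{7}$$

For $R\ge1$, the truncated smooth part $V_{1,R}=V_1\chi(\cdot/R)$ satisfies

$$|\hat V_{1,R}(\xi)|\le C_MR^{\beta+D}(1+|\xi|)^{-M}.\tag{8}$$

### A.2 Proof of Lemma 4.3

By decreasing $c$, we may assume that $K$ is large. We may also assume that $\Lambda=\iint\psi(u)$ is finite, so that $s$ is integrable.

*Step 1: a space on which the target is definite.* Fix $M$ with $2M>\alpha+D$. Applying a power of the Laplacian to a bump gives a real $\varphi\in C_c^\infty(B_1)$ with $\|\varphi\|_2=1$ and $|\hat\varphi(\xi)|\le C|\xi|^M$. With $\Omega=CK^{1/D}$, choose $2K$ functions $\varphi_i=\Omega^{D/2}\varphi(\Omega(\cdot-x_i))$ with disjoint supports in $B$.

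Every unit vector $w$ in their span satisfies

$$|\hat w(\xi)|\le C(|\xi|/\Omega)^M,\qquad\|\nabla w\|_2\le C\Omega.$$

The function $F=V_0+V_{1,1}$ equals $V$ on $B_1$. By (7) and (8), there are a sign and a constant $\xi_0$ such that $\pm\hat F\ge c|\xi|^{-\alpha-D}$ for $|\xi|\ge\xi_0$. For large $K$, the two bounds on $w$ place at least half the mass of $|\hat w|^2$ in $\xi_0\le|\xi|\le C\Omega$. Therefore

$$\pm\iint w(x)w(y)V(y-x)=\pm(2\pi)^{-D}\int\hat F|\hat w|^2\ge c\Omega^{-\alpha-D}-C\Omega^{-2M}\ge c_1K^{-1-\alpha/D}.$$

*Step 2: remove what the head can see.* The span contains orthonormal $w_1,\dots,w_K$ that annihilate every integrable member of the given $K$-dimensional space. Put $\Pi(x,y)=\sum_iw_i(x)w_i(y)$. Then

$$\iint\Pi s=0,\qquad\|\Pi\|_2=\sqrt K,\qquad\|\Pi\|_\infty\le\sup\sum_i\varphi_i^2\le CK.$$

Step 1 gives $|\iint\Pi(x,y)V(y-x)|\ge c_1K^{-\alpha/D}$. The permitted error in $u$ changes this pairing by at most $Cc\,K^{-\alpha/D}$, which is less than half of it when the constant $c$ of the lemma is small. Splitting the integral at $|u|=1$ now gives

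$$\tfrac12c_1K^{-\alpha/D}\le\Big|\iint\Pi u\Big|\le\sqrt{K\Lambda}+CK\Lambda.$$

So $\Lambda\ge cK^{-1-2\alpha/D}=cK^{-\gamma/D}$. ∎

### A.3 The upper bound for rotary heads

A Gaussian head has dimension $D+1$ and finite loss, which covers bounded $k$. For large $\Omega$ we construct a rotary head of dimension $O(\Omega^D)$ and loss $O(\Omega^{-\gamma})$. Each scale receives its own period, which avoids a logarithmic factor.

*Step 1: the cusp.* For dyadic $\rho\in[1/\Omega,2]$, put $t=(\Omega\rho)^{1/4}\ge1$. Periodise $W_\rho$ with period $T=8t$, and keep the frequencies $|\xi|\le t/\rho$. This uses at most

$$C(t^2/\rho)^D=C\Omega^D(\Omega\rho)^{-D/2}$$

terms, so the total over $\rho$ is $O(\Omega^D)$. There are two errors.

- *Unwanted copies.* They have disjoint supports, and copy $v\ne0$ lies in $|z|\ge T|v|/2$. Their sum is bounded by $C\rho^\alpha$, and its $L^2(p)$ norm is at most $C\rho^{\gamma/2}e^{-ct^\beta}$.
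- *Discarded frequencies.* By (6), their sum is bounded by $C\rho^\alpha$. By Parseval, its $L^2$ norm on one period cell is at most $C_M\rho^{\gamma/2}t^{D/2-M}$. The suprema of $p$ over the cells have a sum bounded uniformly in $T\ge8$, so the same estimate holds in $L^2(p)$.

Since $\rho^{\gamma/2}=\Omega^{-\gamma/2}t^{2\gamma}$, both $L^2(p)$ errors are at most $C\Omega^{-\gamma/2}/t$ when $M$ is large. These bounds sum geometrically. The omitted pieces with $\rho<1/\Omega$ have total norm at most $C\Omega^{-\gamma/2}$. We obtain a trigonometric polynomial $S_0$ with

$$|S_0|\le C,\qquad\mathbb E_p(S_0-V_0)^2\le C\Omega^{-\gamma}.$$

*Step 2: the smooth part.* Put $R=\Omega^{1/4}$. Periodise $V_{1,R}$ with period $4R$, and keep the frequencies $|\xi|\le R$. This uses $O(\Omega^{D/2})$ terms. By (8), the result $S_1$ satisfies $|S_1-V_1|\le C\Omega^{-\gamma}$ on $B_R$, and $|S_1|\le CR^\beta$ everywhere.

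*Step 3: push down the copies.* Fix an integer $\ell>\max(\beta,2\gamma)$, and take

$$f=-S_0-S_1-(|z|^2/R)^\ell,\qquad u=f+V.$$

On $B_R$ we have $u\le C$. Outside $B_R$ we have $u\le C|z|^\beta-|z|^\ell\le C$. So (2) and (3) give

$$L(f)\le C\,\mathbb E_pu^2\le C\Big(\Omega^{-\gamma}+\mathbb E_p\big[|z|^{2\beta}\mathbf 1_{|z|>R}\big]+R^{-2\ell}\Big)\le C\Omega^{-\gamma}.\qquad∎$$

### A.4 The upper bound for symmetric heads

For $\beta<1$, or for bounded $k$, a Gaussian head suffices. Assume $\beta\ge1$. We first show that polynomials do reach the frequency allowed by Lemma 4.2.

**Lemma A.1 (Polynomial cosines).** *Fix $\epsilon>0$. For all large $n$ and $|\omega|\le cN(n)$, there is an even real polynomial $P_\omega$ of degree at most $n$, depending continuously on $\omega$, such that*

$$|\cos\omega t-P_\omega(t)|\le\exp(-n^{1/3}+\epsilon|t|^\beta)\qquad\text{for all real }t.$$

*Proof.* The map $\omega(w)=\frac{4b}\pi\operatorname{artanh}w$ sends the unit disc onto the strip $|\operatorname{Im}\omega|<b$, and $\omega(0)=0$. Expand

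$$\cos(t\,\omega(w))=\sum_jM_j(t)w^j.$$

Each $M_j$ is an even real polynomial of degree at most $j$, and Cauchy's estimate gives $|M_j(t)|\le e^{b|t|}$. Truncate at $j=n$, with $w=\tanh(\pi\omega/(4b))$. The error is at most $e^{b|t|}|w|^n/(1-|w|)$.

If $\beta=1$, take $b=\epsilon$ and $|\omega|\le(\epsilon/\pi)\log n$. Then $1-|w|\ge e^{-\pi|\omega|/(2b)}\ge n^{-1/2}$, so the error is at most $\sqrt n\,e^{-\sqrt n+\epsilon|t|}$.

If $\beta>1$, take $b=c'n^{1-1/\beta}$, with $c'$ so small that Young's inequality gives $b|t|\le n/4+\epsilon|t|^\beta$. For $|\omega|\le b$ we have $|w|\le2/3$, so the error is at most $3(2/3)^ne^{n/4+\epsilon|t|^\beta}$. Since $\log(3/2)>1/4$, this is enough. ∎

Let $n=n_k$ be large, and fix $\epsilon=c_0/8$. Put $\Omega=cN(n)\le n$, with $c$ from Lemma A.1, and put $R=\Omega^{1/(4\beta)}$.

*Step 1: limit the bandwidth.* Let $F=V_0+V_{1,R}$, which equals $V$ on $B_R$. Its part of frequency at most $\Omega$ is radial, so it can be written

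$$F_\Omega(z)=(2\pi)^{-D}\int_{|\xi|\le\Omega}\hat F(\xi)\cos(\xi_1|z|)\,d\xi.$$

By (7) and (8),

$$\|F-F_\Omega\|_\infty\le C,\qquad\|F-F_\Omega\|_2^2\le C\Omega^{-\gamma},\qquad\|\hat F\|_1\le CR^{\beta+D}.$$

*Step 2: pass to a polynomial.* Replace each cosine by $P_{\xi_1}(|z|)$. This gives an even polynomial $Q$ of degree at most $n$ with

$$|Q-F_\Omega|\le\exp\big(-\tfrac12n^{1/3}+c_0|z|^\beta/8\big).$$

As $R^\beta\le n^{1/4}$, this is at most $1$ on $B_R$. Also $\mathbb E_p(V-F)^2\le Ce^{-cR^\beta}\le C\Omega^{-\gamma}$. Together with (1), these bounds give

$$|V-Q|\le C\ \text{ on }B_R,\qquad\mathbb E_p(V-Q)^2\le C\Omega^{-\gamma},\qquad\mathbb E_pQ^4\le C.$$

*Step 3: keep distant logits low.* With $\ell=\lceil8\beta\gamma\rceil$, take

$$f=-Q-\Omega^{-2\gamma}Q^2-(|z|^2/R)^\ell,\qquad u=f+V.$$

For $n\ge\ell$, this is a polynomial of degree at most $n$ in $|z|^2$. On $B_R$ we have $u\le V-Q\le C$. Everywhere,

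$$-Q-\Omega^{-2\gamma}Q^2\le\tfrac14\Omega^{2\gamma}\le\tfrac14R^\ell,$$

so outside $B_R$ we have $u\le V-\frac34|z|^\ell\le C$. By (2) and (3),

$$L(f)\le C\,\mathbb E_pu^2\le C(\Omega^{-\gamma}+\Omega^{-4\gamma}+R^{-2\ell})\le CN_k^{-\gamma}.$$

By Lemma 3.1, $f$ is the logit of a symmetric head of dimension $k$. This completes the proof of Theorem 4.1. ∎

## B. Proofs for arbitrary profiles

**Lemma B.1 (Periodic repetition is cheap).** *There is a constant $A\ge8$ with the following property. Fix $M$. Let $q=e^f$ be a probability density with $f$ locally bounded and $\mathbb E_p|f|\le M$. For an integer $\ell\ge1$, put $R=A\ell^{1/\beta}$ and $T=AR$. Let $0\le\eta\le1$ equal $1$ on $B_R$ and vanish outside $B_{2R}$. Then*

$$\tilde f=(\eta f)^T-W,\qquad W=(2|z|/R)^{2\ell},$$

*satisfies $L(\tilde f)\le L(f)+Ce^{-\ell}$.*

*Proof.* We have $L(\tilde f)-L(f)=\mathbb E_p(f-\tilde f)+\log\int e^{\tilde f}$, where

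$$f-\tilde f=(1-\eta)f-\sum_{v\ne0}(\eta f)(\cdot-Tv)+W.$$

For large $A$, each of these three terms has expectation at most $Ce^{-\ell}$.

- The first is at most $q\mathbf 1_{|z|>R}$. Its expectation is at most $\sup_{|z|>R}p\le Ce^{-c_0R^\beta}$.
- By (1), $\|\eta f\|_1\le Ce^{C_0(2R)^\beta}$. Copy $v$ lies in $|z|\ge T|v|/2$. So the second term contributes at most $C\exp(C_0(2R)^\beta-c_0(T/2)^\beta)$.
- Maximising $|z|^{2\ell}e^{-c_0|z|^\beta/2}$ gives $\mathbb E_pW\le C(C\ell^{1/\beta}/R)^{2\ell}=C(C/A)^{2\ell}$, with $C$ independent of $A$.

It remains to bound the normaliser. On $B_R$ we have $e^{\tilde f}\le q$. Since $e^{\eta f}\le1+q$, the function $\exp((\eta f)^T)$ has integral at most $T^D+1$ over each period cell. Outside $B_R$, on the cell centred at $Tv$, we have $W\ge4^\ell\max(1,|v|^2)$. Hence

$$\int e^{\tilde f}\le1+CT^De^{-4^\ell}\le1+Ce^{-\ell}.\qquad∎$$

**Proof of Theorem 5.1.** Let $e^f$ be the density of a best symmetric head. Its loss is at most $L_{D+1}^G$, so (2) and (3) give $\mathbb E_p|f|\le C$. Regard $f$ as a polynomial in $\sum_iz_i^2$ on $\mathbb C^D$. Since $|\sum_iz_i^2|\le|z|^2$, Lemma 4.2 gives

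$$|f(z)|\le e^{CN_k(1+|z|)}\qquad(z\in\mathbb C^D).$$

Take $\ell,R,T$ as in Lemma B.1, and let $j\ge D+1$. Let $\eta$ be the indicator of $B_{3R/2}$ convolved $j$ times with a smooth probability bump scaled to radius $R/(2j)$. For $a\le j$ and each coordinate $i$, we have $|\partial_i^a\eta|\le(Cj/R)^a$. Cauchy's estimate gives $|\partial_i^af|\le e^{CN_kR}(j/R)^a$ on $B_{2R}$. By Leibniz's rule,

$$|\partial_i^j(\eta f)|\le e^{CN_kR}(Cj/R)^j.$$

The Fourier coefficient of $(\eta f)^T$ at $2\pi v/T$ is therefore at most $e^{CN_kR}(C_1j/|v|)^j$ for a constant $C_1\ge1$. Discard the terms with $|v|>eC_1j$. This changes the logit uniformly by at most $Cj^De^{CN_kR-j}$, which is at most $e^{-\ell}$ for $j=\lceil C_2(N_kR+\ell)\rceil$ with $C_2$ large. By (2), the loss changes by at most $2e^{-\ell}$.

The result is a rotary head of dimension at most $Cj^D+K_\ell$ and loss at most $L_k^G+Ce^{-\ell}$. Choose $\ell=\lceil\log(C/\varepsilon)\rceil$. ∎

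**Proof of Theorem 5.2.** *Unrestricted heads.* Apply Lemma B.1 with $f=-V$. The function $(\eta f)^T$ is bounded, so its Fejér means converge to it boundedly and in measure on each cell. By dominated convergence, the losses of the corresponding rotary heads converge to $L(\tilde f)\le Ce^{-\ell}$. Hence $L_k\to0$.

*The limit.* By Theorem 3.2, it remains to show that $h_n\to h_\infty$. Clearly $h_n$ decreases and $h_n\ge h_\infty$. Choose $p_n$ that matches $n$ moments and has $h(p_n)\ge h_n-1/n$. The sequence is tight. By uniform integrability, a weak subsequential limit has all the even moments of $p$.

The relative entropy of $p_n$ to the standard Gaussian is $-h(p_n)$ plus a constant determined by the common second moment. Relative entropy is weakly lower semicontinuous. So the limit has a density, with entropy at least $\lim h_n$.

*The case $\beta\ge1$.* Here $|z|$ has an exponential moment under $p$, so its even moments determine its law. Averaging any competing density over rotations therefore gives $p$, and averaging does not decrease entropy. Thus $h_\infty=h(p)$.

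*The case $\beta<1$.* Suppose $L_k^G\to0$. The sums $N(n)$ are bounded, so by Lemma 4.2 the optimal log-densities $f_k$ are locally uniformly bounded on $\mathbb C$. By Montel's theorem, a subsequence converges to an even entire function. Since $\mathbb E_p\psi(f_k+V)\to0$, that function equals $-V$ almost everywhere. ∎

## C. Proofs for other token sets

**Proof of Corollary 6.1.** Fix a query $x$, and write $u(z)=\log q_x(x+z)+V(z)$. Let $z_i$ be the offsets of the keys. Put $Z=\sum_ip(z_i)$, $\pi_i=p(z_i)/Z$ and $u_i=u(z_i)$. As in (2), the KL over the cloud is

$$\mathcal K=\min_a\sum_i\pi_i\Phi(u_i-a).$$

For the upper bounds, take $a=0$. Mecke's formula for Poisson processes gives

$$\mathbb E\mathcal K\le\lambda\int p(z)\,\Phi(u(z))\,\mathbb E\frac1{p(z)+Z}\,dz\le\lambda\,\mathbb E[Z^{-1}]\,\mathbb E_p\Phi(u).$$

The distance $r$ to the nearest key has $\Pr(r>t)=e^{-\lambda|B_1|t^D}$, and $Z^{-1}\le Ce^{C_0r^\beta}$. So $\mathbb E[Z^{-1}]$ is finite when $\beta<D$, and both upper bounds transfer.

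For the lower bounds, use $\psi(a-b)\le4\psi(a)+4\psi(b)$ and (3) to get

$$\mathcal K\ge\frac1{24}\sum_{i\ne j}\pi_i\pi_j\psi(u_i-u_j).$$

Apply the two-point Mecke formula, and then Jensen's inequality with $\mathbb EZ=\lambda$. This gives

$$\mathbb E\mathcal K\ge\frac{\lambda^2}{24(2\|p\|_\infty+\lambda)^2}\iint\psi(u(z)-u(z'))\,p(z)p(z')\,dz\,dz'\ge c\,\mathbb E_p\psi(u-a_x),$$

where $a_x$ is the smallest median of $u$ under $p$. Subtracting $a_x$ keeps $\log q_x$ in the span of the key features and the constant, and it keeps an even polynomial even. So Lemma 4.3 and (5) give both lower bounds. ∎

**Proof of Corollary 6.2.** Heads that ignore orientations give the upper bound.

For the lower bound, let $f(z,O)$ be the log-density of a symmetric head at the identity query, where $O\in SO(D)$ is the key's orientation. The left translates of $f$ under $G$ span at most $k+1$ dimensions. As in Lemma 3.1, the translation generators on this space are commuting nilpotent matrices. So $f$ is a polynomial of degree at most $k$ in $z$, with coefficients continuous in $O$.

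Put $\bar f(z)=\iint f(O'z,O)\,dO\,dO'$, using normalised Haar measure. This is an even polynomial in $|z|$ of degree at most $k$. It has the same expectation as $f$ under the target, and Jensen's inequality gives $\int e^{\bar f}\le1$. So its loss is no greater than that of $f$. By (5), that loss is at least $cN(k)^{-\gamma}$. Finally, $N(k)\asymp N_k$ when $\beta\le1$. ∎

**Proof of Corollary 6.3.** Put $z=m^{1/\alpha}(y-x)$. For a uniform key, $x\cdot y$ is uniform on $[-1,1]$. So under the target, $r=|z|$ has density proportional to $re^{-r^\alpha}$ on $[0,2m^{1/\alpha}]$. This is the radial law of the planar profile $e^{-|z|^\alpha}$ conditioned on a disc.

*Symmetric heads.* The logits centred over keys form an invariant kernel of rank at most $k$. By Schur's lemma, this kernel is a combination of Legendre polynomials $P_l(x\cdot y)$ with $2l+1\le k$. It is therefore a polynomial in $r^2$ of degree at most $n=\lfloor k/2\rfloor$.

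Since $m\ge k+4$, the disc contains $B_{r_n}$, where $r_n=(2n+4)^{1/\alpha}$. Conditioning only increases the density there. So (2), (3) and (5), with $D=2$ and $\beta=\alpha$, give $L_k^G\ge cN(n)^{-2\alpha-2}$.

*Unrestricted heads.* Take the rotary head of Appendix A.3 for the profile $p\propto e^{-|z|^\alpha}$ on $\mathbb R^3$, with $\Omega\asymp k^{1/3}$, and restrict it to the rescaled sphere. Its logit error satisfies $u\le C$ everywhere, $|u|\le C$ on $B_1$, and $\mathbb E_pu^2\le C\Omega^{-3}$.

Averaged over queries, the offset $z$ is rotation-invariant in $\mathbb R^3$, with density at most $Cp(z)/|z|$ uniformly in $m$. Splitting at $|z|=1/\Omega$ bounds the loss by

$$C\int\frac{u^2p}{|z|}\le C\Omega^{-2}+C\Omega\,\mathbb E_pu^2\le Ck^{-2/3}.$$

For bounded $k$, the Gaussian logit $-|z|^2$ has loss bounded uniformly in $m$. ∎
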